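# Generalization Bounds for Clustering: A Correction and Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li & Liu (2021) claims excess clustering risk of order $\widetilde{\mathcal O}(K^2/n)$, and $\widetilde{\mathcal O}(K/n)$ for hard clustering, from boundedness and covering number assumptions alone. This claim is false, so it cannot be proved at full strength: two clusters on three points already give excess risk of order $1/\sqrt n$. We give a short proof of a corrected theorem. It keeps the original assumptions and has one extra term, which vanishes under a Bernstein condition. The proof uses one symmetrization and one chaining, and needs no local Rademacher complexity, Talagrand-type inequality or vector contraction. We also prove the paper's $\sqrt K$ bound on the clustering Rademacher complexity from first principles, with a smaller logarithmic factor.

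## 1. Introduction

Many clustering methods minimize an average of pairwise losses. Li & Liu (2021) study how far the risk of the empirical minimizer is from the best risk in the class. We write LL$i$ for their Theorem $i$. Their main result is the fast rate LL3 together with its refinement in $K$, LL6. The refinement rests on a Rademacher complexity inequality, LL4.

**LL3 and LL6 are false as stated, and we prove a corrected form.** Our results are as follows.

- Under the original assumptions, every claimed rate faster than $n^{-1/2}$ holds if the optimal risk $\mathcal L^*$ is replaced by $(1+\kappa)\mathcal L^*$, for any fixed $\kappa>0$. Under a Bernstein condition it holds with $\kappa=0$ (Theorem 2 and Corollary 1).
- The corrected LL3 and LL6 follow from the same calculation. For logarithmic covering numbers, the bound is linear in $K$ for every clustering scheme.
- Explicit examples show that a correction is necessary (Theorem 3).
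- LL4 holds, with $\log\log n$ in place of its factor $\log^\eta n$ (Theorem 4). The fast rates no longer depend on it.

All proofs are in the appendices. The entire proof of the corrected main theorem is Appendices A and B.

## 2. Related Work

### 2.1. Excess Risk Bounds

**U-Process Bounds.** Clémençon (2011) analyzes pairwise clustering through the permutation average of Hoeffding (1963), which we also use. Clémençon et al. (2008) obtain fast rates for U-statistics under a variance condition.

**Bernstein Condition Bounds.** The role of the Bernstein condition in fast rates is classical (Bartlett et al., 2005). It is also known that a leading constant $1+\kappa$ makes the condition unnecessary for bounded nonnegative losses (see Lecué & Mendelson, 2012).

**Lower Bounds.** Bartlett et al. (1998) use nearly tied solutions to prove an $n^{-1/2}$ lower bound for quantization. Birgé & Massart (1993) show that empirical minimization can be suboptimal on classes of large entropy. Our examples adapt these two phenomena.

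### 2.2. Offset Complexity and Vector Contraction

The closest work to our main proof is that of Liang et al. (2015) and Zhivotovskiy & Hanneke (2018). The offset Rademacher process, and chaining with the offset kept on the coarsest net, come from the former. The latter connects offsets to the Bernstein condition in binary classification.

LL4 is a version of the inequality of Foster & Rakhlin (2019), and our proof follows their plan of taking products of covers. They quote the entropy theorem of Rudelson & Vershynin (2006) and a lemma of Srebro et al. (2010). We condense the necessary ideas into a direct argument. In particular, the tail recursion in Lemma 1 is Rudelson and Vershynin's, and its gluing step goes back to Alon et al. (1997).

## 3. The Clustering Learning Framework

### 3.1. Notations

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with law $\mu$ on $\mathcal X$ and empirical measure $\mu_n$, where $n\ge4$. Put $m=\lfloor n/2\rfloor$ and $P=\mu\otimes\mu$. Let $U$ be the empirical measure of all pairs $(\mathbf x_i,\mathbf x_j)$ with $i\ne j$. Let $P_m$ be that of the independent pairs $Y_i=(\mathbf x_i,\mathbf x_{i+m})$, $i\le m$.

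We write $Qg=\int g\,dQ$ and $\|g\|_Q^2=Qg^2$. On $\mathbb R^m$ we use $\langle a,a'\rangle=\frac1m\sum_i a_ia_i'$ and its norm $\|\cdot\|$. The vector $\sigma$ has independent uniform signs, and $C$ denotes absolute constants. Suprema are assumed measurable.

### 3.2. Framework

A hypothesis is a vector $f=(f_1,\dots,f_K)$ with $f_k=WZ_k$. Here $W$ is a dissimilarity and the $Z_k$ are partition functions, all symmetric and nonnegative on $\mathcal X^2$. The hypothesis class is $\mathcal F$, with coordinate classes $\mathcal F_k$. Set
$$g_f=\sum_{k=1}^K f_k,\qquad \mathcal L(f)=Pg_f .$$
As in Li & Liu, $f^*$ minimizes $\mathcal L$, with value $\mathcal L^*$, and $\hat f$ is any minimizer of $Ug_f$. We put $h_f=g_f-g_{f^*}$.

### 3.3. Examples

In hard clustering, $Z_k$ is the indicator of $C_k\times C_k$ for a partition $C_1,\dots,C_K$ of $\mathcal X$. The following hard schemes with $K=2$ will give our lower bounds.

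**Example 1: Three Points.** Let $\mathcal X=\{-1,0,1\}$ and $W=(x-x')^2/4$, and allow all partitions. Take $\mu(0)=\frac13$ and $\mu(\pm1)=\frac13\pm\frac1{4\sqrt n}$.

**Example 2: A Fixed Distribution.** Let $\mu$ be uniform on $[-1,1]$, let $C_1=\mathcal X$, and fix $q\ge2$. The hypotheses are
$$W_\theta(x,x')=2+\theta(x+x')/2+|\theta|^q/q,\qquad |\theta|\le1 .$$

**Example 3: Large Entropy.** Fix $p\ge2$ and $b\in\{0,2\}$, and let $n=8^i$. Let $\mu$ be uniform on $[0,1)$ and $C_1=\mathcal X$. For $1\le l\le2^j$, let $\psi_{jl}$ equal $+1$ and $-1$ on the two halves of the $l$-th dyadic interval of length $2^{-j}$, and $0$ elsewhere. For signs $\zeta_{jl}$, put
$$\alpha_j=(j^b2^{-j})^{1/p},\qquad \phi_\zeta=\sum_{j=2i}^{3i}\alpha_j\sum_l\zeta_{jl}\psi_{jl},\qquad \Theta=\sum_{j=2i}^{3i}\alpha_j\sqrt{2^j/n}.$$
The hypotheses are $W=1$ and all $W_\zeta=1+\Theta/4+(\phi_\zeta(x)+\phi_\zeta(x'))/2$.

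**Example 4: Boundedness Alone.** Let $\mu$ be uniform on $[0,1]$ and $W=(x-x')^2$. Allow the split at $1/3$ and all partitions with $C_2$ finite.

## 4. Corrected Excess Clustering Risk Bounds

We list the assumptions, give a basic bound, and then derive the rates.

### 4.1. Assumptions

These are the assumptions of Li & Liu, with their numbering. Let $\mathcal N(\epsilon)$ be the largest $\epsilon$-covering number of any $\mathcal F_k$ in $L_2(Q)$, over all empirical measures $Q$ on $\mathcal X^2$.

**Assumption 1.** $0\le f_k\le M$ and $g_f\le E$ for all $f$ and $k$.

**Assumption 2.** $\log\mathcal N(\epsilon)\le d\log^p(\gamma/\epsilon)$ for $0<\epsilon\le\gamma$.

**Assumptions 3 and 4.** $\log\mathcal N(\epsilon)\le\gamma\epsilon^{-p}\log^b(2/\epsilon)$, with $b=0$ and $b=2$ respectively.

**Assumption 5.** $|g_f-g_{f'}|\le L\max_k|f_k-f_k'|$ for all $f,f'\in\mathcal F$.

We read Assumption 5 pointwise, as in Foster & Rakhlin, and take $L\ge1$. It always holds with $L=K$. It holds with $L=1$ for hard clustering, where $g_f=\max_kf_k$.

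### 4.2. A Basic Bound

For $B\ge E$, define
$$v_B=\sup_{f\in\mathcal F}\big(Ph_f^2/B-Ph_f\big).$$
This is the term missing from LL3 and LL6. The *Bernstein condition*, $Ph_f^2\le B\,Ph_f$ for all $f$, says exactly that $v_B=0$. In general, $h_f^2\le E(h_f+2g_{f^*})$ and $Ph_f\ge0$ give
$$v_B\le2E\mathcal L^*/B. \tag{1}$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $H$ be nonincreasing, and suppose that $\{g_f\}$ contains an $\epsilon$-net in $L_2(Q)$ of size at most $e^{H(\epsilon)}$, for every $\epsilon>0$ and every empirical $Q$. Fix $B\ge E$, $r>0$ and an integer $J\ge0$, and put $r_j=2^{-j}r$. With probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L^*\le v_B+C\Bigg[\frac{r^2}B+\frac{BH(r)}n+\sum_{j=1}^Jr_j\sqrt{\frac{H(r_j)}n}+r_J\Bigg]+\frac{CB\log(1/\delta)}n. \tag{2}$$

**Remark 1. [Proof Techniques]** Fast rates require turning the population quantity $Ph^2$ into an empirical one. We symmetrize $h-h^2/4$ instead of $h$, and identity (3) then does this automatically. Each probabilistic step bounds an exponential moment, so the same computation handles the dependence between pairs and the confidence level.

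### 4.3. Fast Rates

Put $a_n=(\log n)^b/n$, and let
$$\nu_n=\frac{\log^pn}{n}\ \text{ under Assumption 2},\qquad \nu_n=a_n^{2/(p+2)}\ \text{ under Assumption 3 or 4}.$$
Up to constant factors, LL3 claims excess risk at most $c_1K^2\nu_n+c_2/n$ with probability $1-\delta$, where $c_1,c_2$ do not depend on $\mu$. LL6 claims $\mathcal O(L^2K\nu_n\log^{3+2\eta}n)$.

**Theorem 2.** *Suppose Assumption 1 and one of Assumptions 2–4 hold. Let $D^2=\min(K^2,L^2K)$, with $L$ as in Assumption 5, and set*
$$\omega_n=\begin{cases}K\nu_n&\text{under Assumption 2},\\ D^2\nu_n&\text{under Assumption 3 or 4 with }p<2,\\ D^2\nu_n\log n&\text{under Assumption 3 or 4 with }p=2,\\ D^2a_n^{1/p}&\text{under Assumption 3 or 4 with }p>2.\end{cases}$$
*For each $B\ge E$, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L^*\le v_B+B\varepsilon_n,\qquad \varepsilon_n=c\,\omega_n+\frac{C\log(1/\delta)}n,$$
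*where $c$ depends only on $\gamma,d,p,E$.*

**Corollary 1.** *In the setting of Theorem 2, each of the following holds with probability at least $1-\delta$.*

1. *Under the Bernstein condition, $\mathcal L(\hat f)-\mathcal L^*\le B\varepsilon_n$.*
2. *With no further assumption, $\mathcal L(\hat f)\le(1+\kappa)\mathcal L^*+2E\varepsilon_n/\kappa$, for any fixed $0<\kappa\le2$.*

Part 2 follows from (1) with $B=2E/\kappa$. The first two cases of $\omega_n$ are those in which Li & Liu claim to improve on $n^{-1/2}$. There, part 1 gives the conclusions of both LL3 and LL6, without the factor $\log^{3+2\eta}n$.

**Theorem 3.** *For all large $n$, Examples 1–4 satisfy Assumptions 1 and 5 with $L=1$. Examples 1 and 2 satisfy Assumption 2 with $p=1$, and Assumptions 3 and 4 with every $p$. Example 3 satisfies the Bernstein condition and Assumption 3 or 4, according to $b$. All constants are independent of $n$. The excess risk of every empirical minimizer is at least:*

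1. *$1/(12\sqrt n)$ in Example 1, with probability at least $1/4$;*
2. *$c_qn^{-q/(2q-2)}$ in Example 2, with probability at least $1/2$;*
3. *$c_p\,\omega_n$ in Example 3, with probability at least $1/16$;*
4. *$1/8$ in Example 4, with probability tending to one.*

**Remark 2.** Part 1 refutes all three parts of LL3. Part 2, with $q$ large, refutes all three parts of LL3 and LL6 even if their constants may depend on $\mu$. Part 3 shows that our rates for $p\ge2$ have the right order in $n$. Part 4 refutes LL1 and LL5, which make no complexity assumption.

## 5. The Order of K

### 5.1. The Clustering Rademacher Complexity

Following Li & Liu, let
$$R_n(\mathcal F)=\mathbb E_\sigma\sup_f\Big|\frac2m\sum_{i=1}^m\sigma_ig_f(Y_i)\Big|.$$
Define $R_n(\mathcal F_k)$ in the same way with $f_k$ in place of $g_f$. Let $\widetilde R$ be the supremum of $R_n(\mathcal F_k)$ over $k$ and over all samples.

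**Theorem 4.** *Suppose Assumptions 1 and 5 hold, with $M,E>0$ the least admissible constants. For every sample,*
$$R_n(\mathcal F)\le C\Big(L\sqrt K\,(\log n)^{3/2}\log\log n+\frac EM\Big)\widetilde R .$$

**Remark 3.** This gives LL4 with a constant depending only on $\eta$ and $E/M$. In both cases considered by Li & Liu, namely $L=K$ and hard clustering, we have $E/M\le L$ and the last term is absorbed. Some such term is needed in general, as the one-element class $\{(M,\dots,M)\}$ shows.

**Corollary 2.** *With probability at least $1-\delta$, the excess risk is at most the bound of Theorem 4 plus $E\sqrt{6\log(1/\delta)/n}$.*

Thus the conclusion of LL5 holds once one assumes $\widetilde R=\mathcal O(M/\sqrt n)$.

### 5.2. Comparison with Related Work

**The Original Route.** As described in their Remarks 2, 3 and 6, Li & Liu use Bousquet's concentration inequality, a fixed point of a local complexity, and a theorem converting population constraints into empirical covering bounds. LL6 also uses vector contraction, and hence the Rudelson–Vershynin theorem. Here identity (3) removes the need for the first three tools. The inequality $\max_ka_k^2\le\sum_ka_k^2$ removes the need for vector contraction.

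**Other Routes.** Clémençon et al. (2008) allow a weaker variance condition, but need Hoeffding's decomposition and a moment inequality for degenerate U-processes. The offset proofs in Section 2.2 concern independent data and square or binary loss. They obtain high-probability bounds by separate arguments, based on lower isometry or on symmetrization in deviation. Appendix A needs none of these steps and applies to any bounded pairwise loss.

**Vector Contraction.** For LL4, a minimal counterexample and a union bound replace the tower norms, coordinate convex hulls and separating trees of Rudelson & Vershynin.

## 6. Conclusion

Covering numbers alone do not give fast excess risk rates for clustering. The claimed fast rates do hold under a Bernstein condition, or with leading constant $1+\kappa$. Both forms, including their dependence on $K$, follow from one elementary argument.

## Appendix A. Proof of Theorem 1

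Dividing all losses and radii by $B$, we may assume $B=1$. Then $|h_f|\le1$ and $Ph_f^2\le Ph_f+v_B$. Define the convex functional
$$\Psi(Q)=\sup_f\big(Ph_f-\tfrac12Ph_f^2-Qh_f\big).$$
Since $Uh_{\hat f}\le0$, we have $\mathcal L(\hat f)-\mathcal L^*\le v_B+2\Psi(U)$. It remains to bound $\Psi(U)$.

**Symmetrization.** Put $u_f=h_f-h_f^2/4$. Then
$$Ph_f-\tfrac12Ph_f^2-P_mh_f=(P-P_m)u_f-\tfrac14(P+P_m)h_f^2. \tag{3}$$
Let $Y'$ be an independent copy of $Y=(Y_i)_{i\le m}$, with empirical measure $P_m'$. Set $t_f=(u_f(Y_i')-u_f(Y_i))_{i\le m}$. Since $|u_f|\le\frac54|h_f|$, we have $\|t_f\|^2\le4(P_m'+P_m)h_f^2$. So (3) is at most
$$\mathbb E_{Y'}\big[\langle\mathbf 1,t_f\rangle-\|t_f\|^2/16\big].$$

Exchanging $Y_i$ with $Y_i'$ preserves the joint law and changes the sign of the $i$-th coordinate of every $t_f$. Also, $U$ is the average of $P_m$ over all permutations of the sample. Two applications of Jensen's inequality therefore give, for every $w>0$,
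$$\mathbb Ee^{\Psi(U)/w}\le\mathbb Ee^{\Psi(P_m)/w}\le\mathbb Ee^{V/w},\qquad V=\sup_f\big(\langle\sigma,t_f\rangle-\|t_f\|^2/16\big). \tag{4}$$

**Chaining.** Fix $Y,Y'$, and put $Q=(P_m+P_m')/2$ and $H_j=H(r_j)$. The map $z\mapsto z-z^2/4$ is $\frac32$-Lipschitz on $[-1,1]$, so $\|t_f-t_{f'}\|\le3\|g_f-g_{f'}\|_Q$. Hence there are maps $\pi_j$ on $\{t_f\}$, each taking at most $e^{H_j}$ values, with $\|t-\pi_jt\|\le3r_j$.

Telescoping and using $\|t\|^2\ge\frac12\|\pi_0t\|^2-9r^2$, we get
$$V\le r^2+3r_J+\sum_{j=0}^JV_j,$$
where
$$V_0=\max_t\big(\langle\sigma,\pi_0t\rangle-\|\pi_0t\|^2/32\big),\qquad V_j=\max_t\,\langle\sigma,\pi_jt-\pi_{j-1}t\rangle\quad(j\ge1).$$
For $j\ge1$, the maximum runs over at most $e^{2H_j}$ vectors of norm at most $9r_j$.

Let $\xi=\log(1/\delta)$, $w_0=16/m$, and $w_j=r_j/\sqrt{m(H_j+\xi)}$ for $j\ge1$. Bound each maximum of exponentials by their sum, and use $\mathbb E_\sigma e^{\lambda\langle\sigma,a\rangle}\le e^{\lambda^2\|a\|^2/(2m)}$. This gives
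$$\mathbb E_\sigma e^{V_0/w_0}\le e^{H_0},\qquad \mathbb E_\sigma e^{V_j/w_j}\le e^{2H_j+41(H_j+\xi)}.$$
With $s_j=43w_j(H_j+\xi)$, it follows that $\mathbb E_\sigma e^{(V_j-s_j)/w_j}\le\delta$ for all $j\ge0$. Put $w=\sum_{j=0}^Jw_j$. By convexity,
$$\mathbb E_\sigma e^{\sum_j(V_j-s_j)/w}\le\sum_j\frac{w_j}w\,\mathbb E_\sigma e^{(V_j-s_j)/w_j}\le\delta .$$

The numbers $w$ and $s_j$ are deterministic. So (4) and Markov's inequality show that, with probability at least $1-\delta$,
$$\Psi(U)\le r^2+3r_J+\sum_{j=0}^Js_j .$$
Finally, $\sum_{j\ge1}r_j\sqrt{\xi/m}\le r^2+\xi/m$ and $m\ge n/3$, which gives (2). ∎

## Appendix B. Proof of Theorem 2

Cauchy–Schwarz and Assumption 5 give, pointwise,
$$(g_f-g_{f'})^2\le\min(K,L^2)\sum_k(f_k-f_k')^2 .$$
Hence $\|g_f-g_{f'}\|_Q\le D\max_k\|f_k-f_k'\|_Q$. Cover each $\mathcal F_k$ at radius $\epsilon/(2D)$, and choose one member of $\mathcal F$ from each nonempty product cell. This shows that Theorem 1 applies with
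$$H(\epsilon)=K\log\mathcal N\big(\epsilon/(2D)\big).$$
We bound the bracket in (2) by $cB\omega_n$, using $\sqrt K\le D\le K$ and $B\ge E$.

**Assumption 2.** We may assume $K\le n$, since the excess risk never exceeds $E$. Take $J=0$ and $r=2D\gamma/n$. Then $H(r)\le Kd\log^pn$ and $r\le2\gamma K/n\le2\gamma$. The bracket is therefore at most $cBK\nu_n$.

**Assumptions 3 and 4.** Take
$$\rho=a_n^{1/(p+2)}<1,\qquad r=2D\rho,\qquad J=\lceil\log_2\rho^{-2/p}\rceil\le c\log n .$$
For $0\le j\le J$ we have $\log(2^{j+1}/\rho)\le c\log n$, and so $H(r_j)/n\le cK2^{jp}\rho^2$. The choice of $J$ gives $r_J\le2D\rho^22^{J(p/2-1)}$. Thus the bracket is at most
$$cBD^2\rho^2\sum_{j=0}^J2^{j(p/2-1)}.$$
The sum is at most $c$ for $p<2$, at most $c\log n$ for $p=2$, and at most $c\rho^{2/p-1}$ for $p>2$. Since $\rho^2=\nu_n$ and $\rho^{1+2/p}=a_n^{1/p}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

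Here and in Appendix D we use the following consequence of Hölder's inequality:
$$\mathbb EX^4\le4(\mathbb EX^2)^2\quad\Longrightarrow\quad\mathbb E|X|\ge\tfrac12(\mathbb EX^2)^{1/2}. \tag{5}$$

**Example 1.** The class is finite, independent of $n$, and takes values in $[0,1]$, so the assumptions hold. Put $\epsilon=1/(4\sqrt n)$. The partitions $\{-1,0\}\,|\,\{1\}$ and $\{-1\}\,|\,\{0,1\}$ have risks $\frac16(\frac13-\epsilon)$ and $\frac16(\frac13+\epsilon)$. Every other partition joins $-1$ and $1$, and has risk at least $2(\frac19-\epsilon^2)$. So the first is optimal, with a gap of $\epsilon/3$.

Let $N_x$ count the observations equal to $x$. The empirical risks of the two partitions are proportional to $N_0N_{-1}$ and $N_0N_1$. The optimal partition is therefore rejected whenever $N_0>0$ and $N_1<N_{-1}$.

Now $N_1-N_{-1}$ is a sum of bounded independent variables, with mean $\sqrt n/2$ and variance $(\frac23+o(1))n$. By the central limit theorem, the probability of this event tends to the standard normal tail at $\sqrt{3/8}$, which exceeds $1/4$.

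**Example 2.** The map $\theta\mapsto W_\theta$ is $2$-Lipschitz in the supremum norm, and $|W_\theta-2|\le\frac32$. So $\mathcal N(\epsilon)\le1+2/\epsilon$, with $\mathcal N(\epsilon)=1$ for $\epsilon\ge\frac32$. The assumptions follow.

With $\bar x$ the sample mean, the empirical risk is $2+\theta\bar x+|\theta|^q/q$. Its minimizer satisfies $|\hat\theta|^{q-1}=|\bar x|$, so the excess risk is $|\bar x|^{q/(q-1)}/q$. The claim follows because $\sqrt n\,\bar x$ converges to a nondegenerate normal law.

**Example 3.** The optimal hypothesis is $W=1$. Every other one has $Ph_f=\Theta/4$ and
$$\sup h_f^2\le c\,\alpha_{2i}^2=o(\alpha_{3i}),\qquad \alpha_{3i}\le\Theta .$$
So Assumption 1 and the Bernstein condition hold with $M=E=B=2$ for large $n$.

For $\epsilon\le1$, choose $j$ with $\sum_{j'>j}\alpha_{j'}\le\epsilon$ and $2^j\le c\epsilon^{-p}\log^b(2/\epsilon)$. Deleting the levels above $j$ gives a uniform $\epsilon$-cover of size at most $1+2^{2^{j+1}}$. For $\epsilon\ge1$, one center suffices. This verifies the covering assumption.

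We have $\min_\zeta UW_\zeta=1+\Theta/4-\Xi$, where
$$\Xi=\sum_{j=2i}^{3i}\alpha_j\sum_l|\mu_n\psi_{jl}|.$$
The variable $\mu_n\psi_{jl}$ has second moment $2^{-j}/n$. Its fourth moment is at most $2^{-j}/n^3+3(2^{-j}/n)^2$, so (5) applies because $2^j\le n$. Hence $\mathbb E\Xi\ge\Theta/2$, while the triangle inequality gives $\mathbb E\Xi^2\le\Theta^2$. By the Paley–Zygmund inequality,
$$\Pr(\Xi>\Theta/4)\ge\frac{(\mathbb E\Xi)^2}{4\,\mathbb E\Xi^2}\ge\frac1{16}.$$
On this event the excess risk is $\Theta/4$. Finally, $\Theta\ge\alpha_{3i}\ge a_n^{1/p}$, and for $p=2$,
$$\Theta=n^{-1/2}\sum_{j=2i}^{3i}j^{b/2}\ge c\,a_n^{1/2}\log n .$$

**Example 4.** A cluster that is an interval of length $a$ contributes $a^4/6$ to the risk. So the split at $1/3$ has risk $17/486$, and every partition with finite $C_2$ has risk $1/6$.

The empirical risk of $C_2=\{\mathbf x_i:\mathbf x_i>1/2\}$ equals that of the split at $1/2$, which converges in probability to $1/48<17/486$. With probability tending to one, every empirical minimizer therefore has finite $C_2$. Its excess risk is $64/486>1/8$. ∎

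## Appendix D. Proofs of Theorem 4 and Corollary 2

A *pattern* is a set $\{(i,z_i):i\in I\}$, where $I\subseteq\{1,\dots,m\}$ and $z_i\in\mathbb Z$. A finite set $A\subset\mathbb Z^m$ *shatters* it if, for each $I'\subseteq I$, some $a\in A$ has $a_i>z_i$ on $I'$ and $a_i<z_i$ on $I\setminus I'$. Let $\Sigma(A)$ count the shattered patterns, including the empty one when $A\ne\emptyset$. Put $\Delta=\lceil\log_2\log_2(8m)\rceil$.

**Lemma 1.** *If distinct points of $A$ are at $\ell_\infty$ distance greater than $2\Delta$, then $|A|\le\Sigma(A)^2$.*

*Proof.* Take a smallest counterexample $A$. It has at least two points. Fix a coordinate $i$ and an integer $z$, and let $A_-=\{a\in A:a_i<z\}$ and $A_+=\{a\in A:a_i>z\}$.

A pattern shattered by both sets cannot involve $i$. Adding $(i,z)$ to it gives, injectively, a pattern shattered by $A$ and by neither set. Hence $\Sigma(A)\ge\Sigma(A_-)+\Sigma(A_+)$. It follows that
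$$\sqrt{|A_-|}+\sqrt{|A_+|}\le\sqrt{|A|},$$
by minimality if both sets are nonempty, and trivially otherwise. So for $a$ uniform on $A$,
$$\Pr(a_i>z)\le\big(1-\sqrt{\Pr(a_i<z)}\big)^2\le\Pr(a_i>z-1)^2 .$$

Iterating from an integer median $z_i^*$ of $a_i$ gives $\Pr(a_i>z_i^*+\Delta)\le2^{-2^\Delta}\le1/(8m)$. The same argument bounds the lower tail. By a union bound, at least three quarters of $A$ lies within distance $\Delta$ of $z^*$. That is at least two points, contradicting the separation. ∎

**Proof of Theorem 4.** Put $\tau=\sqrt m\,\widetilde R$. Omitting terms cannot increase a Rademacher average, by Jensen's inequality. So for every list $(y_i)$ of at most $m$ pairs,
$$\mathbb E_\sigma\sup_f\Big|\sum_i\sigma_if_k(y_i)\Big|\le\frac{\tau\sqrt m}2 . \tag{6}$$
Repeating one pair $m$ times and using (5) gives $M\le\tau$.

Fix $k$ and $1\le j\le J=\lfloor\log_2m\rfloor$, and let $t=2^{-j}\tau$. Consider the set of rounded vectors
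$$\big(\lfloor f_k(Y_i)/t\rfloor\big)_{i\le m}\in\{0,\dots,m\}^m .$$
Suppose it shatters a pattern of size $s\ge1$. On the corresponding pairs, $f_k(Y_i)-t(z_i+\frac12)$ realizes every choice of signs with absolute values at least $t/2$. Repeat each of these pairs $q=\lfloor m/s\rfloor$ times in (6), and choose $f$ to match the sign of each block sum of $\sigma$. The fixed levels contribute mean zero, so (5) gives
$$\frac{\tau\sqrt m}2\ge s\cdot\frac t2\cdot\frac{\sqrt q}2\ge\frac t4\sqrt{\frac{sm}2}.$$
Thus $s\le8\cdot4^j$.

There are fewer than $m^2$ possible entries $(i,z_i)$, so at most $m^{16\cdot4^j}$ patterns are shattered. By Lemma 1, a maximal separated subset of the rounded vectors is a $2\Delta$-net with at most $m^{32\cdot4^j}$ points.

Take the product of these nets over $k$, and choose a member of $\mathcal F$ in each nonempty cell. Within a cell, each $f_k(Y_i)$ varies by at most $(4\Delta+1)t$. By Assumption 5, we obtain a map $\pi_j:\mathcal F\to\mathcal F$ with at most $m^{32K4^j}$ values and
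$$\max_i|g_f(Y_i)-g_{\pi_jf}(Y_i)|\le5L\Delta\tau2^{-j}.$$
Since $M\le\tau$, this inequality also holds for $j=0$ with a constant map $\pi_0$.

Now telescope from $\pi_0$ to $\pi_J$. At level $j$ there are at most $m^{64K4^j}$ increments, each of norm at most $15L\Delta\tau2^{-j}$. For $N$ vectors of norm at most $R$, the standard maximal inequality states that $\mathbb E\max|\langle\sigma,a\rangle|\le R\sqrt{2\log(2N)/m}$. Therefore
$$\tfrac12R_n(\mathcal F)\le\frac E{\sqrt m}+CJL\Delta\tau\sqrt{\frac{K\log m}m}+\frac{10L\Delta\tau}m .$$
The theorem follows from $M\le\tau=\sqrt m\,\widetilde R$, $J\le C\log n$ and $\Delta\le C\log\log n$. ∎

**Proof of Corollary 2.** The excess risk is at most $\Phi(U)$, where $\Phi(Q)=\sup_f(P-Q)h_f$. Ordinary symmetrization gives $\mathbb E\Phi(P_m)\le\mathbb ER_n(\mathcal F)$. Changing one $Y_i$ changes $\Phi(P_m)$ by at most $2E/m$. The permutation average and the bounded differences inequality (McDiarmid, 1989) then give, for $\lambda>0$,
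$$\mathbb Ee^{\lambda\Phi(U)}\le\mathbb Ee^{\lambda\Phi(P_m)}\le\exp\Big(\lambda\,\mathbb ER_n(\mathcal F)+\frac{\lambda^2E^2}{2m}\Big).$$
Apply Markov's inequality, optimize over $\lambda$, and use $m\ge n/3$ and Theorem 4. ∎
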